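# Exact learning rates for regularized risk minimizers under outliers and irregular noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a concentration result for regularized risk minimizers with a convex loss that needs no variance bound and permits errors far below $1/n$. It assumes that the target lies in the RKHS and that the loss has a bounded subgradient there. It controls the $L_1$-error for general kernels, and the error at each point for Sobolev spaces of integer order $m>d/2$ on a cube with a design density bounded above and below.

In the Sobolev case, for targets with bounded derivatives up to order $m$, we deduce the exact uniform learning rate for every fixed convex distance-based loss and every independent two-sided noise that identifies the target, provided the loss is Lipschitz or the noise is bounded. For symmetric unimodal noise no such loss has a better rate than $|y-t|$ with a data-driven regularization parameter. If a fixed fraction of the labels is exact and the others carry bounded symmetric errors, the loss $|y-t|^\alpha$, $1\le\alpha<2$, has the exact squared $L_2$-rate $n^{-2m/(2m(\alpha-1)+d)}$. For $\alpha=1$ this is the optimal rate for noise-free data.

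## 1. Introduction

Learning rates for kernel methods are usually derived from a variance bound and Talagrand's inequality. Steinwart, Hush and Scovel [17] refined this approach by also localizing in the maximum norm. For regression in a Sobolev space with bounded symmetric noise they obtained the squared $L_2$-rate $n^{-2m/(2m+d)}$ for all losses $L_\alpha(y,t)=|y-t|^\alpha$ with $1<\alpha<2$, and up to a logarithm for $\alpha=2$. They suggested that $\alpha$ near 1 is nevertheless preferable, partly because of outliers, and left a precise statement open. Later work covers quantiles, unbounded noise and corrupted labels [5, 10, 16]. Its upper bounds at best reproduce the least squares rate, so they do not tell us which loss learns faster.

In this work we determine how the rate depends on the loss and the noise. The relevant quantity is the mean slope $\Psi(\varepsilon)$ of the loss at distance $\varepsilon$ from the target. In the Sobolev setting, and under the assumptions of Theorem 2.3, the best uniform error that any regularization parameter can guarantee is given by
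$$n\,\varepsilon^{d/m}\,\Psi(\varepsilon)^2\approx\log(1/\varepsilon).$$
Two consequences confirm the suggestion about outliers. For symmetric unimodal noise, $\alpha=1$ is rate optimal among all these losses. When exact labels are mixed with bounded symmetric outliers, the exponent of the rate strictly improves as $\alpha$ decreases. In the latter model we also find the exact $L_2$-rate over the whole Sobolev ball, which is the class considered in [17].

The main tool is a pointwise oracle inequality. It rests on the observation that an error of height $a$ has a natural width, determined by $a$, the regularization parameter and the mean slope. Localizing at this width reduces the problem to a function class of bounded complexity. The loss is never linearized, so kinks of the loss may meet atoms of the noise.

Several ingredients have precedents. The role of the mean slope in location problems goes back to Huber [9], and nonstandard rates of finite-dimensional $L_\alpha$-regression are studied in [11, 13]. Robust recovery in finite dimensions is treated in [4, 7]. Hohage and Werner [8] proved improved rates for Tikhonov regularization with $L_1$-fitting when the corrupted set has small measure, whereas here the fraction of outliers may be any constant below one. For M-type splines with regular noise see [6], and for robust local estimators see [19, 20]. We split the loss into a linear and a nonnegative part as in [15]. Our $L_1$-estimate adapts an idea of Talagrand [18], and the localization in space is related to energy methods for elliptic equations [2].

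## 2. Oracle inequalities and exact rates

Let $X$ be a compact metric space, $Y\subset\mathbb R$ closed, and $P$ a distribution on $X\times Y$ with marginal $\nu$ on $X$. We write $\|\cdot\|_q$ for the norm of $L_q(\nu)$ and $\|\cdot\|_\infty$ for the maximum norm. Let $H$ be the RKHS of a continuous kernel on $X$. The loss $L:Y\times\mathbb R\to[0,\infty)$ is continuous and convex in its second variable, with one-sided derivatives $L'_\pm$. For a training set $T$ of size $n$ with empirical mean $\mathbb E_T$, put
$$f_{T,\lambda}:=\arg\min_{g\in H}\ \lambda\|g\|_H^2+\mathbb E_TL(y,g(x)).$$
The sample $T$ has law $P^n$. We write $T'\sim_kT$ if $T'$ arises from $T$ by replacing at most $k$ observations by arbitrary points of $X\times Y$.

We assume that the target $f$ belongs to $H$ and that there is a measurable $\varphi:X\times Y\to[-G,G]$ with
$$L'_-(y,f(x))\le\varphi(x,y)\le L'_+(y,f(x)),\qquad \mathbb E(\varphi\,|\,x)=0.\tag{1}$$
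This is the first-order condition for $f$ to be a Bayes function. For $\varepsilon>0$ define the nonnegative increments
$$U_+:=\min\{G,\ L'_+(y,f(x)+\varepsilon)-\varphi\},\qquad U_-:=\min\{G,\ \varphi-L'_-(y,f(x)-\varepsilon)\}.$$
Instead of a variance bound we use a single number $\psi\in(0,G]$ such that, almost surely,
$$\mathbb E(U_+\,|\,x)\ge\psi\qquad\text{and}\qquad\mathbb E(U_-\,|\,x)\ge\psi.\tag{2}$$
As in [10], the size of $H$ is measured by
$$D(\mu):=\max\Big\{1,\ \sup\{\|g\|_\infty^2:\|g\|_2^2+\mu\|g\|_H^2\le1\}\Big\}.$$

**Theorem 2.1.** *There is a universal constant $K$ with the following property. Assume (1) and (2). Let $\lambda>0$, $\tau\ge1$, $k\ge0$, $D:=D(\lambda\varepsilon/\psi)$ and $N:=n/D$. If*
$$\lambda\|f\|_H^2\le\varepsilon\psi\qquad\text{and}\qquad\psi\ge KG\Big(\sqrt{\frac{\tau+\log D}{N}}+\frac kN\Big),$$
*then, with probability at least $1-e^{-\tau}$, all $T'\sim_kT$ satisfy*
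$$\|f_{T',\lambda}-f\|_1\le4\varepsilon\qquad\text{and}\qquad\|f_{T',\lambda}-f\|_\infty\le4D\varepsilon.$$

The remaining theorems concern the *Sobolev setting*. Here $X=[0,1]^d$, the density of $\nu$ lies in $[1/c_0,c_0]$, and $H$ is the Sobolev space of integer order $m>d/2$ with
$$\|g\|_H^2=\int_Xe_g\,dx,\qquad e_g:=\sum_{|\beta|\le m}|\partial^\beta g|^2.$$
Let $B_H$ be its unit ball and $\mathcal F:=\{f\in H:e_f\le1\text{ a.e.}\}\subset B_H$. With $Q(z,r):=\{x\in X:|x-z|_\infty\le r\}$, the local roughness of the target is
$$M_R(z):=\sup_{r\ge R}\frac1{|Q(z,r)|}\int_{Q(z,r)}e_f\,dx.$$

**Theorem 2.2.** *In the Sobolev setting there is a constant $K=K(m,d,c_0)$ with the following property. Assume (1) and (2). Let $z\in X$, $\lambda>0$, $\tau\ge1$, $k\ge0$, $R:=\min\{1,(\lambda\varepsilon/\psi)^{1/(2m)}\}$ and $N:=nR^d$. If*
$$\lambda M_R(z)\le\varepsilon\psi\qquad\text{and}\qquad\psi\ge KG\Big(\sqrt{\frac\tau N}+\frac kN\Big),\tag{3}$$
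*then, with probability at least $1-e^{-\tau}$, all $T'\sim_kT$ satisfy*
$$\max_{Q(z,R)}|f_{T',\lambda}-f|\le K\varepsilon.$$

To state exact rates, let $y=f(x)+\xi$ with $\xi$ independent of $x$, and let $L(y,t)=\rho(t-y)$. Neither $\rho$ nor the law of $\xi$ depends on $n$. Put
$$\Psi(\varepsilon):=\min\{\mathbb E\rho'_+(\varepsilon-\xi),\ -\mathbb E\rho'_-(-\varepsilon-\xi)\}.$$
We assume:

- **(A1)** $\rho$ is Lipschitz or $\xi$ is bounded.
- **(A2)** $\Psi(\varepsilon)>0$ for all $\varepsilon>0$.
- **(A3)** For some $t_0>0$, both $\rho'_+(t_0-\xi)<0$ and $\rho'_-(-t_0-\xi)>0$ have positive probability.

Condition (A2) says that the loss identifies $f$. If $0$ is the only minimizer of $\rho$, then (A3) says that $\xi$ takes both signs. Define
$$\varepsilon_n=\varepsilon_n(\rho):=\inf\{\varepsilon\in(0,1):n\varepsilon^{d/m}\Psi(\varepsilon)^2\ge\log(1/\varepsilon)\}.\tag{4}$$
These numbers are positive and tend to zero.

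**Theorem 2.3.** *In the Sobolev setting assume (A1)–(A3). Then there are a constant $K$, parameters $\lambda_n>0$ and targets $f_n\in\mathcal F$ such that*
$$\sup_{f\in\mathcal F}\Pr\nolimits_f\big(\|f_{T,\lambda_n}-f\|_\infty>K\varepsilon_n\big)\to0,\qquad \Pr\nolimits_{f_n}\Big(\inf_{\lambda>0}\|f_{T,\lambda}-f_n\|_\infty<\varepsilon_n/K\Big)\to0.$$

The lower bound covers every data-dependent choice of $\lambda$. In the next result a unimodal law may have an atom at its mode.

**Corollary 2.4.** *In the Sobolev setting there is a data-driven choice of $\lambda$ for the loss $|y-t|$, using only $m$, $d$ and $c_0$, whose estimator $\hat f$ has the following property. For every symmetric unimodal $\xi$ and every $\rho$ satisfying (A1)–(A3) there is a constant $K$ with*
$$\sup_{f\in\mathcal F}\Pr\nolimits_f\big(\|\hat f-f\|_\infty>K\varepsilon_n(\rho)\big)\to0.$$

We now turn to the excess least squares risk, which is the criterion used in [17].

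**Theorem 2.5.** *In the Sobolev setting let $\xi$ be bounded, symmetric and independent of $x$, with $0<\Pr(\xi=0)<1$. Let $1\le\alpha<2$ and $s:=d/(2m)$. For the loss $L_\alpha$ we have, as $n\to\infty$,*
$$\inf_{\lambda>0}\ \sup_{f\in\mathcal F}\ \mathbb E\|f_{T,\lambda}-f\|_2^2\asymp n^{-\frac1{\alpha-1+s}},$$
$$\inf_{\lambda>0}\ \sup_{f\in B_H}\ \mathbb E\|f_{T,\lambda}-f\|_2^2\asymp n^{-\frac1{\alpha-1+s+(1-\alpha/2)s^2}}.$$

At $\alpha=2$ both formulas reduce to the classical rate, and both strictly improve as $\alpha$ decreases. For $\alpha=1$ the first is $n^{-2m/d}$, which is optimal even for noise-free samples (see e.g. [12]). The second stays below this benchmark. For $d=1$ and $m=2$, passing from $\alpha=2$ to $\alpha=1$ changes $n^{-4/5}$ into $n^{-4}$ on $\mathcal F$ and into $n^{-32/9}$ on $B_H$.

These results are proved in Section 4. The following examples are verified in Section 5.

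**Example 2.6** (Comparison of the losses $L_\alpha$)**.** Let $\xi$ be bounded, symmetric and not almost surely zero. Then the order of $\varepsilon_n$ never gets worse when $\alpha$ decreases in $(1,2]$. Suppose in addition that $\Pr(|\xi|\le t)\asymp t^\gamma$ for small $t$, where $0\le\gamma\le1$. For $1\le\alpha\le2$ with $\alpha+\gamma\ne2$ we obtain
$$\varepsilon_n\asymp\Big(\frac{\log n}n\Big)^{\frac m{2mq+d}},\qquad q:=\min\{1,\alpha-1+\gamma\}.$$

**Example 2.7** (Gaussian noise with random and adversarial outliers)**.** In the Sobolev setting let $f\in\mathcal F$. Given $x$, let $\xi$ have law $\theta\mathcal N(0,\sigma^2)+(1-\theta)V_x$, where $\theta\in(0,1]$ is fixed, $0\le\sigma\le1$, and $V_x$ is any symmetric law. An adversary then replaces $k\le cn$ observations, for a small constant $c$. With a suitable $\lambda$ and probability tending to one, the loss $|y-t|$ has uniform error at most a constant times
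$$\Big(\frac{\sigma^2\log n}n\Big)^{\frac m{2m+d}}+\Big(\frac{\sigma k}n\Big)^{\frac m{m+d}}+\Big(\frac{k+\log n}n\Big)^{\frac md}.\tag{5}$$
This is minimax optimal among all estimators, uniformly in $\sigma$ and $k$.

**Example 2.8** (Gaussian kernels)**.** Let $H$ belong to a fixed Gaussian kernel on $[0,1]^d$, let $\nu$ have a density bounded below, and let $\|f\|_H\le1$. Suppose the noise is conditionally symmetric with $\Pr(\xi=0\,|\,x)\ge\theta>0$. With a suitable $\lambda$ and for large $n$, the loss $|y-t|$ has uniform error at most $\exp(-c(n/\log n)^{1/(2d)})$ with probability at least $1-1/n$, however large the outliers are.

## 3. A concentration result for the optimality condition

We work with the first-order condition of the minimization problem rather than with the excess risk. Throughout this section (1) and (2) hold. For a threshold $t>0$ and $g\in H$ put
$$h_g:=\varphi g+U_+(g-t)_++U_-(-g-t)_+.$$
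For $\mathcal G\subset H$ let $\operatorname{Rad}(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\eta_ig(x_i)$, with independent random signs $\eta_i$.

**Theorem 3.1.** *Suppose $\|g\|_\infty\le b$ and $\|g\|_2^2\le v$ for all $g\in\mathcal G$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$, all $g\in\mathcal G$ and $T'\sim_kT$ satisfy*
$$\mathbb E_{T'}h_g\ge\psi\int(|g|-t)_+\,d\nu-12G\Big(\operatorname{Rad}(\mathcal G)+\sqrt{\frac{v\tau}n}+\frac{b(\tau+k)}n\Big).$$

*Proof.* We use Talagrand's inequality in the form of [17, Theorem 3.2], which is derived from [3]. For a $\|\cdot\|_\infty$-separable class of centered functions, bounded by $B$ and with variances at most $V$, the supremum $S$ of the empirical means satisfies
$$S\le3\mathbb ES+\sqrt{2V\tau/n}+B\tau/n$$
with probability at least $1-e^{-\tau}$.

As a function of the value $g(x)$, the quantity $h_g(x,y)$ is $2G$-Lipschitz and vanishes at zero. We may therefore apply the inequality to the functions $\mathbb E_Ph_g-h_g$ with $B=4Gb$ and $V=4G^2v$. Symmetrization and contraction [14] give $\mathbb ES\le4G\operatorname{Rad}(\mathcal G)$. By (1) and (2), $\mathbb E_Ph_g\ge\psi\int(|g|-t)_+d\nu$. Finally, replacing $k$ observations changes $\mathbb E_Th_g$ by at most $4Gbk/n$. □

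**Lemma 3.2.** *Let $T'=((x_i,y_i))_{i\le n}$ and $\Delta:=f_{T',\lambda}-f$. There are subgradients $\ell_i$ of $L(y_i,\cdot)$ at $f_{T',\lambda}(x_i)$ such that*
$$\frac1n\sum_i\ell_ig(x_i)=-2\lambda\langle f+\Delta,g\rangle_H,\qquad g\in H.\tag{6}$$
*Suppose $g=w\Delta/a\in H$, where $0<w\le1$ is a function and $a>0$. Then both sides of (6) are at least $\mathbb E_{T'}\varphi g$. If $at\ge\varepsilon$, they are at least $\mathbb E_{T'}h_g$.*

*Proof.* Equation (6) is the optimality condition for $f_{T',\lambda}$. Since $g$ and $\Delta$ have the same sign, monotonicity of subgradients gives $(\ell_i-\varphi(x_i,y_i))g(x_i)\ge0$. If $at\ge\varepsilon$ and $g(x_i)>t$, then $\Delta(x_i)>\varepsilon$, and hence $\ell_i\ge\varphi+U_+$ at $(x_i,y_i)$. The case $g(x_i)<-t$ is symmetric. □

## 4. Proofs of the main results

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $\lambda$, or the large constants $A,B,K$ chosen during a proof.

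*Proof of Theorem 2.1.* Put $\mu:=\lambda\varepsilon/\psi$ and
$$\mathcal G:=\{g\in H:\|g\|_1+\sqrt\mu\|g\|_H\le1\}.$$
Let $\Gamma$ be the reproducing kernel for the inner product $\langle\cdot,\cdot\rangle_2+\mu\langle\cdot,\cdot\rangle_H$. Then
$$|\Gamma|\le D,\qquad\|\Gamma(x,\cdot)\|_2^2+\mu\|\Gamma(x,\cdot)\|_H^2\le D.$$
The reproducing property gives $\|g\|_\infty\le D$, and hence $\|g\|_2^2\le D$, for $g\in\mathcal G$.

Let $q:=2+\log D$, with conjugate exponent $q'$, and let $Z:=\frac1n\sum_i\eta_i\Gamma(x_i,\cdot)$. For $g\in\mathcal G$ we have $\|g\|_{q'}\le D^{1/q}\le e$, so
$$\frac1n\sum_i\eta_ig(x_i)=\langle g,Z\rangle_2+\mu\langle g,Z\rangle_H\le e\|Z\|_q+\sqrt\mu\|Z\|_H.$$
Bernstein's inequality for each $Z(x)$ and Fubini's theorem give $\mathbb E\|Z\|_q\le C(\sqrt{q/N}+q/N)$. Moreover $\mu\mathbb E\|Z\|_H^2\le1/N$. Since $\psi\le G$, the hypothesis forces $\tau+\log D\le N$. For large $K$, Theorem 3.1 with $t=1/4$ therefore yields an event of the required probability on which
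$$\mathbb E_{T'}h_g\ge\psi(\|g\|_1-1/2),\qquad g\in\mathcal G,\ T'\sim_kT.$$

On this event suppose $a:=\|\Delta\|_1+\sqrt\mu\|\Delta\|_H>4\varepsilon$. Put $g:=\Delta/a$ and $u:=\sqrt\mu\|g\|_H=1-\|g\|_1$. Lemma 3.2 gives
$$a\psi(1/2-u)\le-2\lambda\langle f+\Delta,\Delta\rangle_H\le\lambda\|f\|_H^2-\lambda\|\Delta\|_H^2\le\varepsilon\psi-\psi a^2u^2/\varepsilon.$$
Thus $1/2-u+4u^2<1/4$, which is impossible. Hence $a\le4\varepsilon$, and both assertions follow. □

From now on we work in the Sobolev setting. For $z\in X$ and $1/r\in\mathbb N$ define
$$w(x):=\exp\Big(-\sqrt{1+|x-z|^2/r^2}\Big),\qquad\|g\|_*^2:=\sum_{|\beta|\le m}r^{2|\beta|-d}\int_Xw^{-1}|\partial^\beta g|^2dx.$$
Let $\mathcal G_r$ be the unit ball of this Hilbert norm. For $\Delta\in H$ put
$$E_j:=r^{2j-d}\sum_{|\beta|=j}\int_Xw|\partial^\beta\Delta|^2dx,\qquad E:=E_0+\dots+E_m.$$

**Lemma 4.1.** *The following hold with constants depending only on $m$ and $d$.*

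*(a) Every $g\in\mathcal G_r$ satisfies $g(x)^2\le Cw(x)$, and $|g(x)-g(x')|\le C(|x-x'|/r)^{1/4}$ for $x'\in Q(x,r)$.*

*(b) $\|w\Delta\|_*\le C_1\sqrt E$ and $\max_{Q(z,r)}|\Delta|\le C\sqrt E$.*

*(c) $r^{2m-d}\langle f+\Delta,w\Delta\rangle_H\ge E/2-CE_0-Cr^{2m}M_r(z)$.*

*Proof.* We have $|\partial^\beta w|\le Cr^{-|\beta|}w$ for $|\beta|\le m$, and $w$ varies by a bounded factor on each $Q(x,r)$. This set is a rectangle with sides between $r$ and $2r$. Since $m-d/2\ge1/2$, part (a) is the rescaled Sobolev embedding. Leibniz's rule gives the first claim of (b). The second follows from (a), because $w\ge c$ on $Q(z,r)$.

For (c), put $E':=E-E_m$. Summing over dyadic annuli gives $r^{-d}\int we_f\,dx\le CM_r(z)$. Leibniz's rule, Cauchy–Schwarz and $r\le1$ now yield
$$r^{2m-d}\langle\Delta,w\Delta\rangle_H\ge E_m-C\sqrt{EE'},\qquad r^{2m-d}|\langle f,w\Delta\rangle_H|\le Cr^m\sqrt{M_r(z)E}.$$
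Apply the interpolation inequality for intermediate derivatives [1] on each cube of the grid of mesh $r$. Summing with weights gives $E'\le\vartheta E_m+C_\vartheta E_0$ for every $\vartheta>0$. Taking $\vartheta$ small and using Young's inequality proves (c). □

By (a), the reproducing kernel of $\|\cdot\|_*$ is at most $Cw$ on the diagonal, and $\int w\,d\nu\le Cr^d$. Taking second moments in this Hilbert space gives
$$\sup_{g\in\mathcal G_r}\|g\|_2^2\le Cr^d,\qquad\operatorname{Rad}(\mathcal G_r)^2\le\frac{Cr^d}n,\qquad\mathbb E\sup_{g\in\mathcal G_r}|\mathbb E_T\varphi g|^2\le\frac{CG^2r^d}n.\tag{7}$$

*Proof of Theorem 2.2.* We will choose a small $t$, then a large $A$, and finally a large $K\ge A$. No other constant depends on these three.

Let $r_0$ be the smallest number of the form $2^{-j}$ with $r_0\ge R$. For each dyadic $r\in[r_0,1]$ apply Theorem 3.1 to $\mathcal G_r$ with confidence parameter $2\tau(r/r_0)^d$. The failure probabilities sum to at most $e^{-\tau}$. Condition (3) implies $\tau\le N$. By (3) and (7), outside the exceptional event we have
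$$\mathbb E_{T'}h_g\ge\psi\int(|g|-t)_+\,d\nu-C\psi r^d/K\tag{8}$$
for all these $r$, all $g\in\mathcal G_r$ and all $T'\sim_kT$.

Put $\Delta:=f_{T',\lambda}-f$ and $a(r):=\max_{Q(z,r)}|\Delta|$, and suppose $a(R)>K\varepsilon$. Let $r$ be the largest dyadic number in $[r_0,1]$ with
$$a(r)\ge\frac{\psi r^{2m}}{A\lambda}.\tag{9}$$
It exists because at $r_0$ the right side is at most $4^m\varepsilon\le K\varepsilon$. Write $a:=a(r)$, so that $a>K\varepsilon$.

Suppose first that $r=1$. Then $\|\Delta\|_*\asymp\|\Delta\|_H\ge cK\varepsilon$. For large $K$ we can apply Lemma 3.2, with weight one, and (8) to $\Delta/\|\Delta\|_*$. Since $\|f\|_H^2\le M_R(z)$, we get
$$\lambda\|\Delta\|_H^2\le\varepsilon\psi+C\psi\|\Delta\|_H/K\le C\psi\|\Delta\|_H/K.$$
Hence $a\le C\psi/(K\lambda)$, which contradicts (9) when $K>CA$.

Now let $r<1$. By maximality of $r$,
$$\omega:=\frac{\lambda a}{\psi r^{2m}}\in\Big[\frac1A,\frac{4^m}A\Big],$$
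and $a(r')\le a\,(r'/r)^{2m}$ for all dyadic $r'\in[r,1]$. Since $w$ decays exponentially, this gives $E_0\le Ca^2$. Put
$$q:=\sqrt E/a,\qquad g:=\frac{w\Delta}{C_1\sqrt E},\qquad I:=r^{-d}\int(|g|-t)_+\,d\nu.$$
Lemma 4.1(b) shows $q\ge c$ and $g\in\mathcal G_r$. Also $C_1\sqrt E\,t\ge\varepsilon$ for large $K$. Combining Lemma 3.2, (8) and Lemma 4.1(c), we find
$$C_1\sqrt E\,\psi(I-C/K)\le\lambda r^{-2m}(Ca^2-E)+C\varepsilon\psi.$$
Divide by $a\psi$ and use $\varepsilon/a\le1/K\le\omega$. This gives
$$\omega q^2+C_1qI\le C\omega(1+q).\tag{10}$$

Since $I\ge0$, we first conclude $q\le C$. Consequently $|g|\ge c_1$ at a point of $Q(z,r)$ where $|\Delta|=a$, with $c_1$ independent of $t,A,K$. Choose $t:=c_1/4$. By Lemma 4.1(a), $|g|\ge c_1/2$ on a set of measure at least $cr^d$, so $I\ge c$. Now (10) gives $c\le C\omega\le C4^m/A$, which is false for large $A$. □

For the lower bounds we test (6) against bump functions. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, compactly supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. For $1/r\in\mathbb N$ let $Q_j$ be the grid cubes of side $r$, with centers $z_j$, and put $\chi_j(x):=\chi((x-z_j)/r)$. Scaling and integration by parts give
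$$e_{\chi_j}\le Cr^{-2m},\qquad\|\chi_j\|_H^2\asymp r^{d-2m},\qquad|\langle\Delta,\chi_j\rangle_H|\le Cr^{-2m}\int_{Q_j}|\Delta|\,dx.\tag{11}$$

*Proof of Theorem 2.3.* Letting $\varepsilon\downarrow0$ in (A2) shows that some convex combination $\varphi$ of $\rho'_-(-\xi)$ and $\rho'_+(-\xi)$ is centered. If $\xi$ is bounded we take $Y$ bounded. By (A1) there is then a fixed $G$ such that (1) and (2) hold whenever $\varepsilon\le1$ and $0<\psi\le\Psi(\varepsilon)$.

*Upper bound.* Put $\varepsilon:=B\varepsilon_n$ with $B\ge2$, $\psi:=\Psi(2\varepsilon_n)$ and $\lambda_n:=\varepsilon\psi$. For large $n$ we have $R=\varepsilon^{1/m}$, and (4) gives
$$N\psi^2\ge(B/2)^{d/m}\log(1/(2\varepsilon_n)).$$
As $M_R\le1$ on $\mathcal F$, condition (3) holds with $k=0$ and $\tau=(1+d/m)\log(1/\varepsilon_n)$ if $B$ is large. Cover $X$ by $C\varepsilon_n^{-d/m}$ sets $Q(z,R)$ and apply Theorem 2.2 to each. The total failure probability is at most $C\varepsilon_n$.

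*Lower bound.* Let $1/r:=\lceil B\varepsilon_n^{-1/m}\rceil$ and $\varepsilon:=c_2r^m$, with a small constant $c_2\le1/2$. After a reflection of $y$ and $\rho$, if necessary, the variables $W_i:=\rho'_+(\varepsilon-\xi_i)$ have mean $\Psi(\varepsilon)$. Take $f_n:=-c\,r^m\sum_j\chi_j\in\mathcal F$.

Suppose $\|f_{T,\lambda}-f_n\|_\infty\le\varepsilon$ for some $\lambda$. For small $c_2$, (11) gives $\langle f_{T,\lambda},\chi_j\rangle_H<0$ for all $j$. Since $\ell_i\le W_i$, equation (6) implies
$$S_j:=\sum_iW_i\chi_j(x_i)>0\qquad\text{for all }j.\tag{12}$$
This event does not involve $\lambda$.

Condition on the design, and let $n_j$ be the number of points in $Q_j$. The $S_j$ are then independent. We claim that
$$\Pr(S_j\le0\,|\,x_1,\dots,x_n)\ge c\exp(-Cn_j\Psi(\varepsilon)^2).\tag{13}$$
Write $\Psi=\Psi(\varepsilon)$, and enlarge $G$ so that $|W_i|\le G$. By (A3), for large $n$ both $W_i\le-c$ and $W_i\ge c$ have probability at least $c$. In particular $V:=\operatorname{Var}W_i\ge c$.

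If $\Psi>V/(4G)$, then (13) follows by requiring all $n_j$ variables to be negative. Otherwise change the law of each of them by the density $1-\Psi(W_i-\Psi)/V$. This density lies in $[\frac12,\frac32]$ and has second moment $1+\Psi^2/V$. Under the new law the $W_i$ are centered and bounded, with variance at least $c$. Hence $\mathbb ES_j=0$ and $\mathbb ES_j^4\le C(\mathbb ES_j^2)^2$, so $S_j\le0$ has probability at least $c$ under that law. Changing back with the Cauchy–Schwarz inequality proves (13).

At least half of the $r^{-d}$ cubes have $n_j\le2nr^d$. Since $\varepsilon\le\varepsilon_n/2$, definition (4) gives
$$nr^d\Psi(\varepsilon)^2\le CB^{-d}\log(2/\varepsilon_n).$$
For large $B$ the right side of (13) is therefore at least $c\varepsilon_n^{d/(2m)}$ on these cubes. Thus (12) has probability at most $\exp(-c\varepsilon_n^{-d/(2m)})$, which tends to zero. As $\varepsilon$ is of order $\varepsilon_n$, the proof is complete. □

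*Proof of Corollary 2.4.* For the absolute loss and symmetric noise the mean slope is $\Psi_1(\varepsilon)=\Pr(|\xi|\le\varepsilon)$, and we may take $G=2$. Let $\varepsilon_n^{(1)}$ be the corresponding rate (4). Regard $\rho''$ as a measure. For $\varepsilon\le1$, unimodality and (A1) give
$$2\Psi(\varepsilon)\le\int\Pr(|\xi+t|\le\varepsilon)\,\rho''(dt)\le C\Psi_1(\varepsilon).$$
Hence $\varepsilon_n^{(1)}\le C\varepsilon_n(\rho)$. Unimodality also gives $\Psi_1(\varepsilon)\ge c\varepsilon$, so $\log(1/\varepsilon_n^{(1)})\ge c\log n$ for large $n$.

We select $\lambda$ by Lepski's method. With $K$ from Theorem 2.2, and for all $j\ge0$ with $n2^{-jd/m}\ge1$, put
$$\psi_j:=2K\sqrt{\frac{3\log n}{n2^{-jd/m}}},\qquad\lambda_j:=2^{-j}\psi_j,\qquad\hat f_j:=f_{T,\lambda_j}.$$
Let $\hat f:=\hat f_{\hat\jmath}$, where $\hat\jmath$ is the largest $j$ such that $\|\hat f_j-\hat f_l\|_\infty\le2K2^{-l}$ for all $l\le j$.

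For large $n$ the indices with $\Psi_1(2^{-j})\ge\psi_j$ form a segment $\{0,\dots,j^*\}$, and (4) gives $2^{-j^*}=O(\varepsilon_n^{(1)})$. Apply Theorem 2.2 with $\tau=3\log n$, covering $X$ by at most $Cn$ sets for each such index. With probability tending to one, $\|\hat f_j-f\|_\infty\le K2^{-j}$ for all $j\le j^*$. On this event $\hat\jmath\ge j^*$, and so $\|\hat f-f\|_\infty\le3K2^{-j^*}$. □

*Proof of Theorem 2.5.* Let $\delta^2$ be the claimed rate. Put $h:=\delta$ for the class $\mathcal F$ and $h:=\delta^{1-s}$ for the class $B_H$. In both cases set $\lambda_n:=\delta^2h^{\alpha-2}$. The definition of $\delta$ is then equivalent to
$$n(\lambda_n\delta^{2-\alpha})^s\delta^{2\alpha-2}=1.\tag{14}$$
We write $\kappa:=(2-\alpha)s+2\alpha-2>0$ and $\theta:=\Pr(\xi=0)$.

*Upper bound.* Take $\lambda=\lambda_n$. For $\varepsilon\le1$, (2) holds with $\psi=\theta\varepsilon^{\alpha-1}$. Then $R^d\ge(\lambda\varepsilon^{2-\alpha})^s$, and (14) gives $N\psi^2\ge\theta^2(\varepsilon/\delta)^\kappa$. By Theorem 2.2,
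$$\Pr(|\Delta(z)|>K\varepsilon)\le e^{1-c(\varepsilon/\delta)^\kappa}\qquad\text{whenever }\lambda M_R(z)\le\theta\varepsilon^\alpha.\tag{15}$$

The last condition holds for all $z$ when $\varepsilon\ge Ch$. For $\mathcal F$ this follows from $M_R\le1$ and $\lambda=h^\alpha$. For $B_H$ it follows from $M_R\le R^{-d}$ and $\lambda^{1-s}=h^{\alpha+(2-\alpha)s}$. For smaller $\varepsilon$, the weak Hardy–Littlewood maximal inequality shows that it fails on a set of measure at most $C\lambda\varepsilon^{-\alpha}$.

Comparison with the zero function gives $\|\Delta\|_\infty^2\le C/\lambda$ for every sample. Integrating (15) over $z$ and $\varepsilon$, we obtain
$$\mathbb E\|\Delta\|_2^2\le C\delta^2+C\lambda\int_0^{Ch}\varepsilon^{1-\alpha}d\varepsilon+\frac C\lambda e^{-c\delta^{-\kappa}}\le C\delta^2.$$

*A local test.* Let $u_j^2$ be the quantity $E_0$ for the center $z_j$ and the scale $r$. The corresponding weights have a bounded sum, so
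$$\sum_jr^du_j^2\le C\|\Delta\|_2^2.\tag{16}$$
Suppose $nr^d\ge1$, and put $\zeta:=(nr^d)^{-1/2}$ and $v:=r^{2m}\zeta/\lambda$. The variable $r^{-d}\mathbb E_T\varphi\chi_j$ has variance of order $\zeta^2$ and fourth moment at most $C\zeta^4$. By the Paley–Zygmund and Markov inequalities and (7), there is an event $\Omega_j$ of probability at least $c$ on which
$$c\zeta\le r^{-d}|\mathbb E_T\varphi\chi_j|\le C\zeta,\qquad\sup_{g\in\mathcal G_r}|\mathbb E_T\varphi g|\le Cr^d\zeta,\qquad n_j\le Cnr^d.$$

Assume $e_f\le Cb^2r^{-2m}$ for some $b\ge0$. On $\Omega_j$, Lemma 3.2 and Lemma 4.1 give $E\le C(u_j^2+b^2+v\sqrt E)$, and hence $\max_{Q_j}|\Delta|\le C(u_j+b+v)$. Moreover $|\ell_i-\varphi(x_i,y_i)|\le C|\Delta(x_i)|^{\alpha-1}$, where a power with exponent zero is read as one. Testing (6) against $\chi_j$ and using (11), we find on $\Omega_j$ that
$$r^{-d}\big|\mathbb E_T\varphi\chi_j+2\lambda\langle f,\chi_j\rangle_H\big|\le C\lambda r^{-2m}u_j+C(u_j+b+v)^{\alpha-1}.\tag{17}$$

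*Lower bound for $\lambda\ge B\lambda_n$.* Let $1/r:=\lfloor\delta^{-1/m}\rfloor$. Take $f:=ch\sum_j\chi_j$ for the class $\mathcal F$ and $f:=ch\chi_1$ for the class $B_H$. For small $c$ these targets are admissible by (11), and we may use $b=h$. From (14) and $h\ge\delta$ we get $\zeta\le h^{\alpha-1}\le1$, and hence $v\le Ch$.

Consider a cube carrying a bump. If $u_j\le c'h$ on $\Omega_j$ for a sufficiently small $c'$, then (17) gives $\lambda r^{-2m}h\le Ch^{\alpha-1}$, that is, $\lambda\le C\lambda_n$. This is false for large $B$, which we now fix. Thus $u_j>c'h$ on $\Omega_j$, and (16) yields $\mathbb E\|\Delta\|_2^2\ge c\delta^2$ for both classes.

*Lower bound for $\lambda<B\lambda_n$.* Take $f=0$. We first show that
$$\mathbb E\|\Delta\|_2^2\ge c\min\{1,n^{-1/s}/\lambda\}^2.\tag{18}$$
Let $1/r:=\lceil n^{1/d}\rceil$, and fix $t_0>0$ with $\Pr(|\xi|\ge t_0)>0$. With probability at least $c$, the cube $Q_j$ contains exactly one point $x_i$, this point lies in the concentric cube of half the side, and $|\xi_i|\ge t_0$. On this event (6) and (11) give
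$$r^{2m-d}|\ell_i|/(\lambda n)\le Cu_j.\tag{19}$$

Rescale $Q_j$ to a unit cube. By (6), the rescaled error $\tilde\Delta$ solves an equation $\mathcal A\tilde\Delta=\pi$ in its interior, where
$$\mathcal A:=\sum_{|\beta|\le m}(-1)^{|\beta|}r^{2m-2|\beta|}\partial^{2\beta}$$
and $\pi$ is a point mass of size at most $Cu_j$. The operator $\mathcal A$ is elliptic with a fixed principal part and bounded coefficients. The interior estimate for such operators [1] bounds the $H^m$-norm of $\tilde\Delta$ on the half cube by $C(\|\pi\|_{H^{-m}}+\|\tilde\Delta\|_{L_2})$. As $m>d/2$, it follows that $|\Delta(x_i)|\le Cu_j$.

If $|\Delta(x_i)|\ge t_0/2$, then $u_j\ge c$. Otherwise $|\ell_i|\ge c$, and (19) gives $u_j\ge cn^{-1/s}/\lambda$. Together with (16) this proves (18).

For $\alpha=1$, (14) reads $n^{-1/s}/\lambda_n=\delta$, so (18) suffices. For $\alpha>1$ it suffices unless $n^{-1/s}/\lambda<\delta$. In that remaining case define $\varepsilon$ by $n\lambda^s\varepsilon^\kappa=1$. Then
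$$B^{-s/\kappa}\delta\le\varepsilon\le\delta^{s/\kappa}.$$
Choose $1/r:=\lceil A(\lambda\varepsilon^{2-\alpha})^{-1/(2m)}\rceil$. This gives
$$\zeta\asymp A^{d/2}\varepsilon^{\alpha-1},\qquad v\asymp A^{d/2-2m}\varepsilon.$$
For fixed $A$ and large $n$ we have $\zeta\le1$, so (17) applies with $b=0$. On $\Omega_j$ it reads
$$c\zeta\le C\zeta u_j/v+C(u_j+v)^{\alpha-1}.$$
If $u_j\le c'v$ for a small $c'$, this forces $\zeta\le C\varepsilon^{\alpha-1}$, which is false for large $A$. Hence $u_j>c'v$ on $\Omega_j$. By (16), $\mathbb E\|\Delta\|_2^2\ge cv^2$, and $v$ is at least a constant multiple of $\delta$. □

## 5. Examples

*Example 2.6.* For symmetric noise and $1<\alpha\le2$,
$$\Psi(\varepsilon)=\frac{\alpha(\alpha-1)}2\,\mathbb E\int_{\xi-\varepsilon}^{\xi+\varepsilon}|t|^{\alpha-2}dt\asymp\varepsilon\,\mathbb E(|\xi|+\varepsilon)^{\alpha-2}.$$
Since $\xi$ is bounded, the right side is nonincreasing in $\alpha$ up to constants, which proves the first claim. Under the additional assumptions, integration by parts gives $\Psi(\varepsilon)\asymp\varepsilon+\varepsilon^{\alpha-1+\gamma}\asymp\varepsilon^q$. For $\alpha=1$ the same follows from $\Psi(\varepsilon)=\Pr(|\xi|\le\varepsilon)$. Now solve (4).

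*Example 2.7.* Take $\varphi=-\operatorname{sign}\xi$ and $G=2$. Then (2) holds with $\psi=c\theta\min\{1,\varepsilon/\sigma\}$. Let $\varepsilon$ be a large multiple of (5), so that $\varepsilon\le1$ for large $n$ and small $k/n$. Put $\lambda=\varepsilon\psi$ and $\tau=3\log n$. Then $N=n\varepsilon^{d/m}$, and (3) reduces to
$$n\varepsilon^{2+d/m}\ge C\sigma^2\log n,\qquad n\varepsilon^{1+d/m}\ge C\sigma k,\qquad n\varepsilon^{d/m}\ge C(k+\log n).$$
All three hold, and covering $X$ gives the upper bound.

The lower bound uses standard testing arguments with purely Gaussian noise. By (11), $\mathcal F$ contains all signed sums of $J\asymp\varepsilon^{-d/m}$ disjoint bumps of height $\varepsilon$. In each of the following cases every estimator errs by at least $\varepsilon/2$, with probability bounded away from zero, for some target.

1. Let $\varepsilon$ be a small multiple of the first term of (5). The sample generated by a single bump has Kullback–Leibler divergence at most $Cn\varepsilon^{2+d/m}/\sigma^2\le\frac14\log J$ from that of the zero function, so Fano's inequality applies.
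2. Let $n\varepsilon^{d/m}\min\{1,\varepsilon/\sigma\}\le ck$. One observation under a single bump and one under the zero function are at total variation distance at most $k/(4n)$. The two samples can thus be coupled to differ in at most $k$ places with probability at least $3/4$, and the adversary can then make them equal.
3. Let $\varepsilon$ be a small multiple of $(\log n/n)^{m/d}$. With probability tending to one, the support of some bump contains no design point. If the signs are random, the sign of that bump is independent of the data.

Together these cases give all terms of (5).

*Example 2.8.* The functions in the unit ball of $H$ extend to entire functions that are uniformly bounded on compact subsets of $\mathbb C^d$. Each $g\in H$ is therefore within $Ce^{-q}\|g\|_H$, in the maximum norm, of a polynomial $p$ of degree at most $q$ in each variable. Expansion in Legendre polynomials gives $\|p\|_\infty\le C(q+1)^d\|p\|_2$. Choosing $q=\lceil\log(2/\mu)\rceil$ we obtain
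$$D(\mu)\le C(\log(2/\mu))^{2d},\qquad\mu\le1.$$
Now apply Theorem 2.1 with $G=2$, $\psi=\theta$, $\lambda=\theta\varepsilon$, $\tau=\log n$, $k=0$ and $\varepsilon=\exp(-c(n/\log n)^{1/(2d)})$ for a small $c$. The factor $4D\le4n$ is absorbed by decreasing $c$.
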